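# Descending Vickrey Auctions from Low-Dimensional Equilibrium Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahaie and Lubin transform a linear program for competitive equilibrium (CE) prices into one for universal competitive equilibrium (UCE) prices, and use it to derive iterative Vickrey auctions in the multi-unit and product-mix settings. We give one randomized auction that covers every such program, as well as nonlinear price families. Suppose that $n$ agents have bounded real values for at most $B$ bundles each. Suppose also that the main and marginal economies have CE prices in a known family of pseudo-dimension $D$ whose pricing programs attain their minima. Under sincere bidding on a continuous clock, the auction follows a single descending price path to exact UCE prices, using an expected $O(n^3D\log B\,\log^3(n\log B))$ single-bundle bids. This bound is independent of the magnitude and precision of values and prices. The bids determine the VCG payoffs, and one final report of demand sets fixes the allocation. For a suitable nonlinear family, $\Omega(n^3D\log B/\log\log B)$ bids are necessary. Our bounds concern elicitation, not running time.

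## 1 Introduction

The Vickrey-Clarke-Groves (VCG) mechanism allocates efficiently and rewards truthful reporting, but its sealed-bid form asks each agent to value every bundle. Iterative auctions try to reach the same outcome with far fewer bids. They can do so along one price path by converging to *universal competitive equilibrium* (UCE) prices, which clear the economy of all agents and every economy with one agent removed (Parkes, 2002; Mishra and Parkes, 2007).

Lahaie and Lubin (2025a) show that simple competitive equilibrium (CE) prices lead to simple UCE prices. They assume that prices are linear in a $d$-dimensional embedding of the bundles, and that the associated linear program (LP) has an integer optimum in each economy. A transformed LP then yields *lower envelope* UCE prices with $O(n(n+d))$ parameters. They work out an explicit auction for one embedding, the number of units, with integer values and unit increments. For general embeddings they give no bound on the amount of bidding, and they leave price monotonicity open.

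In this paper we weaken the hypothesis of that theorem and strengthen its conclusion. Let $B$ bound the number of bundles available to an agent, so that $\log_2B=M$ for $M$ distinct items.

- **Linearity is not needed.** It suffices that each economy has CE prices in a known family of pseudo-dimension $D$, provided the family's pricing programs attain their minima. An embedding has $D\le d+1$. Some families with $D=O(M)$ clear domains for which every embedding needs $d\ge 2^M-1$.
- **A descending auction reaches exact UCE prices with few bids.** For real values with a known upper bound, our randomized auction uses an expected $O(n^3D\log B\,\log^3(n\log B))$ bids (Theorem 5). With $O(n^2(n+d)d\log B\,\log^3((n+d)\log B))$ expected bids, it also recovers lower envelope prices for any embedding.
- **The bid count is nearly optimal.** For a suitable production set and nonlinear family, any auction that always determines the VCG payoffs needs $\Omega(n^3D\log B/\log\log B)$ bids, even if it is randomized and non-monotone (Theorem 6).

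The auction repeatedly solves each economy's pricing program on the bids received so far. A bundle's weight doubles whenever a solution prices it below its value. The seller cannot observe these weights. However, they increase with the bundle's value, so the seller can sample from them by lowering prices to suitably randomized floors. Eventually every bundle has been underpriced by only a small fraction of the solutions. An order statistic of the solutions then clears the economy, even if no single one does.

The result has limits. The clock is continuous. The prices along the path have polynomial descriptions, but these are longer than those of the final lower envelope. Responding to them may be computationally hard. In general, selecting an allocation also takes one closing report of demand sets, which we do not count among the bids. The auction of Lahaie and Lubin ends with such a report as well.

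*Incentives.* We analyze sincere bidding. Consider a product domain satisfying our hypothesis, with an activity rule that keeps each agent's responses consistent with some valuation in the domain. Then sincere bidding is an ex post equilibrium by the usual argument for iterative VCG auctions (Mishra and Parkes, 2007).

*Related Work.* Ausubel (2006) implements VCG for substitutes with several price paths. Mishra and Parkes (2007) use one path with unrestricted bundle prices. Mishra and Parkes (2009) develop Vickrey-Dutch auctions for unit-demand and multi-unit settings, and we borrow the idea of descending to UCE prices from above.

For linear prices, the ellipsoid method solves the allocation LP with a number of demand queries that depends on bit lengths (Nisan and Segal, 2006; Blumrosen and Nisan, 2009). Dadush et al. (2022) obtain oracle bounds for LPs that depend instead on the conditioning of the constraint matrix. Abernethy et al. (2016) give convergence rates for subgradient auctions over embeddings, and Lahaie and Lubin (2025b) enlarge the embedding during the auction. Lahaie and Parkes (2004) bound elicitation by the complexity of the valuations, which we leave unrestricted. Nisan and Segal (2005) show that finding an allocation by demand queries can be exponentially harder than by general communication.

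Our reweighting rule, and the basis argument in Theorem 3, are due to Clarkson (1995). Reweighting followed by a vote is also used in distributed learning (Daumé et al., 2012; Balcan et al., 2012; Kane et al., 2019), and Clarkson's method in distributed LP (Assadi et al., 2019). There the parties sample their own data, whereas here prices must induce the sampling. We do this with the isolation technique of Valiant and Vazirani (1986). Resampling along dyadic blocks, in the manner of Bentley and Saxe (1980), saves the factor of roughly $n$ needed to match the lower bound.

*Outline.* Section 2 gives the model. Section 3 constructs UCE prices from solutions of restricted pricing programs, and Section 4 gives the auction. Section 5 proves the lower bound, Section 6 gives applications, and Section 7 concludes.

## 2 The Model

There is one seller and a set $N$ of $n\ge2$ agents. Agent $i$ has a consumption set $\mathcal K_i$ of at most $B$ bundles, where $B\ge2$, including a zero bundle $\mathbf 0$. Its valuation is a real function $v_i:\mathcal K_i\to[0,H]$ with $v_i(\mathbf 0)=0$. The known bound $H$ serves only as the starting price.

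The production set $\mathcal K\subseteq\prod_i\mathcal K_i$ is nonempty and closed under replacing any bundle by $\mathbf 0$. Following Lahaie and Lubin (2025a), we index economies by $j\in N_0=N\cup\{0\}$. The main economy is $N^{-0}=N$, and the marginal economies are $N^{-j}=N\setminus\{j\}$.

Prices are functions $\rho_i:\mathcal K_i\to\mathbb R$, and inequalities between functions are pointwise. An agent *demands* the bundles that maximize $v_i-\rho_i$. The maximum revenue in economy $j$ is

$$R^{-j}(\rho)=\max\Big\{\sum_{i\in N^{-j}}\rho_i(k_i):\ (k_1,\dots,k_n)\in\mathcal K,\ k_j=\mathbf 0\text{ if }j\ne0\Big\}.$$

The efficient value is $V(N^{-j})=R^{-j}(v)$.

### 2.1 VCG Mechanism and UCE Prices

The VCG mechanism selects an efficient allocation and sets payments so that agent $i$ has payoff $V(N)-V(N^{-i})$.

**Definition.** Prices are *CE prices* for economy $j$ if some revenue-maximizing allocation of that economy gives each of its agents a demanded bundle. They are *UCE prices* if this holds for every $j\in N_0$.

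We use the following standard form of duality.

**Lemma 1.** (a) If $\rho_i\ge v_i$ for all $i\in N^{-j}$ and $R^{-j}(\rho)\le V(N^{-j})$, then equality holds and $\rho$ are CE prices for economy $j$.

(b) Any CE prices for economy $j$ satisfy the conditions in (a) after a suitable constant is added to each agent's prices.

*Proof.* (a) An efficient allocation satisfies

$$V(N^{-j})=\sum_{i\in N^{-j}} v_i(k_i)\le\sum_{i\in N^{-j}}\rho_i(k_i)\le R^{-j}(\rho)\le V(N^{-j}).$$

It therefore maximizes revenue and gives each agent utility zero, which is the most available.

(b) Add to $\rho_i$ the maximum utility of agent $i$. Then $\rho_i\ge v_i$, with equality at the supported allocation. That allocation still maximizes revenue, so $R^{-j}(\rho)\le V(N^{-j})$. ∎

### 2.2 Price Structure

A *price family* is a nonempty set $\mathcal W$ of price profiles $w=(w_1,\dots,w_n)$ that is closed under adding a constant to any one $w_i$. We say that $w$ *underprices* bundle $k$ of agent $i$ if $w_i(k)<v_i(k)$.

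**Definition.** The family has *pseudo-dimension* at most $D$ if, for each agent $i$ and each function $y:\mathcal K_i\to\mathbb R$, the sets $\{k:w_i(k)<y(k)\}$, for $w\in\mathcal W$, form a class of VC dimension at most $D$.

Embeddings $\phi_i:\mathcal K_i\to\mathbb R^d$ give the family $w_i(k)=p\cdot\phi_i(k)+\alpha_i$. A vector space of functions has pseudo-dimension equal to its dimension (Dudley, 1978), so we may take $D=d+1$. The integrality assumption of Lahaie and Lubin implies that this family contains CE prices for every economy.

### 2.3 Sweeps and Bids

The auction starts with $\rho_i(\mathbf 0)=0$ and all other prices equal to $H$. It keeps a list $S_i$ of bundles whose values are known, initially $\{\mathbf 0\}$.

In a *sweep*, the seller announces floors $f_i:\mathcal K_i\to[-\infty,\infty]$ and runs a clock $c$ continuously from $H$ to $0$. A bundle $k\notin S_i$ with price $\rho_i(k)$ at the start of the sweep is quoted at

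$$\min\{\rho_i(k),\max\{c,f_i(k)\}\}.$$

A sincere agent *bids* on $k$ if it demands $k$ while its price equals $c$ and exceeds the floor. The price then freezes and $k$ joins $S_i$. Simultaneous bids are recorded one at a time, and the seller may stop the clock after any bid.

Prices never rise and never fall below values. The zero bundle is therefore always demanded, and a bid occurs exactly at the bundle's value. A completed sweep adds to $S_i$ precisely the unlisted bundles with $v_i(k)>f_i(k)$. Its effect on prices is

$$\rho_i\leftarrow\min\{\rho_i,\max\{v_i,f_i\}\}.\tag{1}$$

## 3 Pricing Programs

### 3.1 Competitive Equilibrium

Given the lists $S_i$, the *restricted program* of economy $j$ is

$$\min_{w\in\mathcal W}\ R^{-j}(w)\quad\text{subject to}\quad w_i(k)\ge v_i(k)\quad(i\in N^{-j},\ k\in S_i).\tag{2}$$

It is feasible because constants can be added. Its objective is nonnegative because $\mathbf 0\in S_i$.

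We call $\mathcal W$ *admissible* if the minimum in (2) is attained for all lists and values. For an embedding, (2) is an LP. More generally, every price family that is a finite union of polyhedra is admissible.

The *full program* takes $S_i=\mathcal K_i$, and we write $L^{-j}$ for its value. Every restricted program has value at most $L^{-j}$. If $\mathcal W$ contains CE prices for economy $j$, then $L^{-j}=V(N^{-j})$ by Lemma 1.

### 3.2 UCE Characterization

For each economy $j$, let $w^{j,1},\dots,w^{j,T}$ be optimal solutions of restricted programs, possibly with different lists. Fix $1\le r\le T$ and define

$$g_i^{j}(k)=\text{the $r$-th smallest of }w_i^{j,1}(k),\dots,w_i^{j,T}(k),\qquad g_i=\min_{j\in N_0\setminus\{i\}}g_i^{j}.\tag{3}$$

The inequality $v\le g$ says that, in each economy, every bundle is underpriced by at most $r-1$ of the solutions.

**Theorem 2.** Assume that $T\ge nr$ and $v\le\rho\le g$. Then $R^{-j}(\rho)\le L^{-j}$ for all $j$. If $\mathcal W$ contains CE prices for every economy, then $\rho$ are UCE prices and $R^{-j}(\rho)=V(N^{-j})$ for all $j$.

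*Proof.* Fix $j$ and a feasible allocation of that economy. For each agent $i$, at most $r-1$ indices $t$ satisfy $w_i^{j,t}(k_i)<g_i^j(k_i)$. Since $n(r-1)<T$, some index $t$ satisfies this for no agent. For that index,

$$\sum_{i\in N^{-j}}\rho_i(k_i)\le\sum_{i\in N^{-j}}w_i^{j,t}(k_i)\le R^{-j}(w^{j,t})\le L^{-j}.$$

The second claim follows from Lemma 1. ∎

Taking $r=1$ and repeating one solution of each full program gives the lower envelope construction of Lahaie and Lubin. Larger $r$ allows every solution to be infeasible for the full program.

For embeddings, a longer sequence contains an exact solution. In this case the LP dual of the main economy's full program is the allocation LP. It maximizes $\sum_{i,k}v_i(k)x_i(k)$ over probability distributions $x_i$ on $\mathcal K_i$. Its constraint is that $\sum_{i,k}\phi_i(k)x_i(k)$ lies in the convex hull of the vectors $\sum_i\phi_i(k_i)$ of feasible allocations.

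**Theorem 3.** Let $\mathcal W$ come from a $d$-dimensional embedding and contain CE prices for every economy. Assume that the lists grow with $t$, and that $w^{j,t}$ is the optimal solution whose parameter vector $(p,\alpha)$ has least Euclidean norm. If $T\ge(n+d)r$ and $v\le g$, then each $w^{j,T}$ solves its full program, and

$$\hat\rho_i=\min_{j\in N_0\setminus\{i\}}w_i^{j,T}$$

are UCE prices. If the allocation LP has a unique optimum $x$, then the efficient allocation uses only listed bundles.

*Proof.* Fix $j$. Order parameter vectors first by revenue and then by norm. Each program has a unique best vector in this order. Let $z^*$ be that of the full program, and let $C$ be the set of all vectors that strictly precede $z^*$. The set $C$ is convex, since revenue and norm are convex functions.

No point of $C$ lies in all the halfspaces defined by the full program's constraints. The parameter space has dimension at most $n+d$. By Helly's theorem, some subfamily of at most $n+d+1$ of these convex sets has empty intersection. It includes $C$, because all the halfspaces contain $z^*$. So there are at most $n+d$ constraints such that every point of $C$ violates one of them.

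Since $z^*$ is feasible for every restricted program, each solution other than $z^*$ lies in $C$. Each constraint is violated at most $r-1$ times, and $(n+d)(r-1)<T$. Hence some solution equals $z^*$. The lists only grow, so all later solutions equal $z^*$ too.

It follows that $\hat\rho\ge v$ and $R^{-j}(\hat\rho)\le R^{-j}(w^{j,T})=V(N^{-j})$, and Lemma 1 applies.

Finally, the last restricted program of the main economy has value $V(N)$. By LP duality, the allocation LP has an optimum supported on listed bundles. Any efficient allocation is also an optimum, so under uniqueness the two coincide. ∎

## 4 Descending Auction

It remains to obtain solutions with $v\le g$ from few bids. We use the $\eta$-net theorem of Blumer et al. (1989). It states that, for a class of VC dimension at most $D$, an independent sample of size

$$s=\left\lceil\max\left\{\frac4\eta\log_2\frac2\delta,\ \frac{8D}\eta\log_2\frac{13}\eta\right\}\right\rceil\tag{4}$$

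meets every set in the class of probability greater than $\eta$, except with probability at most $\delta$.

The auction has an integer parameter $q\ge n$. Set

$$r=2\lceil\log_2B\rceil,\qquad T=qr,\qquad\Lambda=\lfloor\log_2T\rfloor+1,\qquad\epsilon=\frac1{4q}.$$

Define $s$ by (4) with $\eta=\epsilon/(8\Lambda)$ and $\delta=1/(4n^2T)$, so that $s=O(qD\Lambda^2)$. The *bid budget* is $\beta=2n^2s\Lambda r$.

### 4.1 Weights and Floors

Fix an economy $j$ and an agent $i\in N^{-j}$, and drop both indices. There are $n^2$ such pairs. At the start of stage $t$ the seller knows $w^1,\dots,w^{t-1}$. For a bundle $k$ and a hypothetical value $x$, let

$$c_t(k,x)=|\{\tau<t:w^\tau(k)<x\}|,\qquad\omega_t(k,x)=2^{c_t(k,x)}\quad(t\ge1),\qquad\omega_0=0.$$

Let $t'$ be $t$ minus the largest power of two dividing $t$. Stage $t$ samples only the weight added since stage $t'$, namely

$$\Delta_t=\omega_t-\omega_{t'}.$$

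Following the chain $t,t',t'',\dots$ writes $\omega_t$ as a sum of at most $\Lambda$ increments $\Delta_\tau$ with $\tau\le t$.

Each $\Delta_t(k,\cdot)$ is a nonnegative, integer-valued, left-continuous step function. It is also nondecreasing. This is clear when $t'=0$. Otherwise

$$\Delta_t=2^{c_{t'}}\big(2^{c_t-c_{t'}}-1\big),$$

and both exponents are nondecreasing in $x$.

Let $\bar Z_t=B(1+\epsilon)^{t-1}$, and let $P_t$ be the power of two in $[2\bar Z_t,4\bar Z_t)$. A *hash* is a random map $\xi:\mathcal K_i\to\{0,\dots,P_t-1\}$ with uniform, pairwise independent values. We obtain one by labeling the bundles with distinct elements of the field of order $P_t$ and applying a random affine map. This takes $O(\log B)$ bits.

By monotonicity and left-continuity, each hash defines a floor $f$ through

$$\{x:\Delta_t(k,x)>\xi(k)\}=(f(k),\infty).\tag{5}$$

The floor $f(k)$ is either infinite or one of the earlier prices $w^\tau(k)$, and the seller can evaluate it without knowing $v$. A sweep to this floor lists every bundle in

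$$X=\{k:\xi(k)<\Delta_t(k,v(k))\}.\tag{6}$$

### 4.2 Iterative UCE Auction

> **Algorithm 1: Descending UCE Auction**
>
> 1. Initialize prices and lists as in Section 2.3.
> 2. Begin an *attempt*. For $t=1,\dots,T$:
>    - For each economy and each of its agents, draw $s$ independent hashes and form their floors (5).
>    - Run one sweep, in which each agent's floor is the minimum of its $ns$ floors.
>    - For each economy $j$, let $w^{j,t}$ solve (2) on the current lists.
> 3. Run one sweep with the floors $g_i$ from (3).
> 4. If $v_i(k)\le g_i(k)$ for all $i$ and all $k\in S_i$, stop. Otherwise return to step 2.
>
> As soon as an attempt collects more than $\beta$ bids, stop the clock and return to step 2. Prices and lists carry over between attempts.

**Lemma 4.** Let $\mathcal W$ be admissible with pseudo-dimension at most $D$. For any valuations and any earlier history, an attempt ends the auction with probability at least $1/2$.

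*Proof.* We analyze the attempt without the budget, and then bound the probability of exceeding it. Evaluate all weights at $x=v(k)$ and extend them additively to sets of bundles. For a fixed agent and economy, put

$$Z_t=\omega_t(\mathcal K_i),\qquad A(w)=\{k:w(k)<v(k)\}.$$

Call stage $t$ *good* if the following holds for all $n^2$ pairs: after its sweep, every $w\in\mathcal W$ with $\Delta_t(A(w))>\epsilon\bar Z_t/\Lambda$ underprices a listed bundle. Let $G_t$ be the event that all stages before $t$ are good.

*Weights grow slowly.* Suppose that $G_{t+1}$ holds. The solution $w^t$ underprices no listed bundle, so $\Delta_\tau(A(w^t))\le\epsilon\bar Z_t/\Lambda$ for every $\tau\le t$. Decomposing $\omega_t$ into at most $\Lambda$ increments gives

$$Z_{t+1}-Z_t=\omega_t(A(w^t))\le\epsilon\bar Z_t.\tag{7}$$

Since $Z_1\le B$, induction shows that $Z_t\le\bar Z_t$ on $G_t$.

*Stages are good.* Condition on a history up to the start of stage $t$ in which $G_t$ holds. Then $\Delta_t$ is fixed, and its total mass is at most $\bar Z_t\le P_t/2$. For the set $X$ in (6), pairwise independence and a union bound give

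$$\Pr[X=\{k\}]\ge\frac{\Delta_t(k)}{P_t}\Big(1-\sum_{k'\ne k}\frac{\Delta_t(k')}{P_t}\Big)\ge\frac{\Delta_t(k)}{8\bar Z_t}.$$

Regard a hash as drawing $k$ when $X=\{k\}$, and a dummy point otherwise. The $s$ draws are independent and identically distributed, and every bundle drawn is listed. A set $A(w)$ with $\Delta_t(A(w))>\epsilon\bar Z_t/\Lambda$ has probability greater than $\eta$.

By the net theorem, each pair fails at this stage with probability at most $\delta$. Thus

$$\Pr[G_{T+1}]\ge1-n^2T\delta=3/4.$$

*Few bids are placed.* On $G_t$, the conditional expectation of $|X|$ is $(Z_t-Z_{t'})/P_t$. This is at most $1/2$ for the $\Lambda$ stages with $t'=0$. For the other stages it is at most $\epsilon(t-t')/2$, by (7). Moreover,

$$\sum_{t\le T}(t-t')\le\sum_{a=0}^{\Lambda-1}2^a\lfloor T/2^a\rfloor\le\Lambda T.$$

Let $Y$ be the sum of $|X|$ over all hashes of all stages $t$ for which $G_t$ holds. Then

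$$\mathbb E[Y]\le\frac{n^2s\Lambda(1+\epsilon T)}2\le\frac{n^2s\Lambda r}2=\frac\beta4.$$

By Markov's inequality, with probability at least $1/2$ both $G_{T+1}$ and $Y\le\beta$ hold. In that event step 2 stays within budget.

*The test passes.* On $G_{T+1}$, every bundle satisfies

$$2^{c_{T+1}(k,v(k))}\le Z_{T+1}\le Be^{r/4}<2^r,$$

because $B\le2^{r/2}$ and $e^{1/4}<\sqrt2$. Hence $v\le g$. Step 3 collects no bids, and step 4 ends the auction. ∎

**Theorem 5.** Let $\mathcal W$ be an admissible family of pseudo-dimension at most $D$ that contains CE prices for every economy. Let the agents bid sincerely. Then Algorithm 1 follows a single descending path of nonnegative prices with $\rho_i(\mathbf 0)=0$. With probability one it stops, and its final prices are UCE prices with $R^{-j}(\rho)=V(N^{-j})$ for all $j$. In expectation it uses $O(q\log B)$ sweeps and

$$O\big(n^2qD\log B\,\log^3(q\log B)\big)$$

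bids. In particular:

(a) With $q=n$, it uses an expected $O(n^3D\log B\,\log^3(n\log B))$ bids.

(b) For a $d$-dimensional embedding, with $q=n+d$ and least-norm solutions, it also yields the lower envelope UCE prices of Theorem 3.

*Proof.* Monotonicity and normalization hold for any sequence of sweeps. By Lemma 4, the expected number of attempts is at most two. Each attempt uses at most $T+1$ sweeps and $\beta+1=O(n^2qD\Lambda^3\log B)$ bids.

After step 3, every bundle with $v_i(k)>g_i(k)$ is listed. Passing the test therefore certifies $v\le g$ on all bundles, and (1) gives $v\le\rho\le g$. Theorems 2 and 3 complete the proof. ∎

The final prices determine the VCG payoffs $R^{-0}(\rho)-R^{-i}(\rho)$. To finish, the seller collects the demand sets once and selects a revenue-maximizing allocation of demanded bundles. Such an allocation exists and is efficient, because demanded bundles are priced at their values. Agent $i$ pays

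$$\rho_i(k_i)-\big[R^{-0}(\rho)-R^{-i}(\rho)\big].$$

In case (b), if the allocation LP has a unique optimum, the seller can instead read the allocation from the bids.

The current prices are determined by the bids, the clock readings, and the floors used so far. The floors of one attempt are specified by $(n+1)T$ members of $\mathcal W$ and $n^2sT$ hashes. Lemma 4 does not use the existence of CE prices. Without that assumption, the auction obeys the same bid bound and ends with $R^{-j}(\rho)\le L^{-j}$ in every economy.

## 5 Lower Bound

We now allow an auction to use sweeps, value queries, and demand queries at arbitrary prices. A demand query may return the whole demand set, or its first member in an order chosen by the seller. We count one bid for each distinct bundle of positive value that an agent names or evaluates. All other information is free.

**Theorem 6.** There is a constant $\gamma>0$ with the following property. For every $n$ divisible by $6$, every $D\ge10$, and infinitely many $B$, there are a production set, an admissible family of pseudo-dimension at most $D$, and a set of $0$-$1$ valuation profiles such that:

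(a) At each profile, the family contains CE prices for every economy.

(b) Any randomized auction that always determines the VCG payoffs on these profiles uses, on one of them, at least $\gamma\,n^3D\log B/\log\log B$ bids in expectation.

The construction uses a game on a complete tree of depth $2a+1$ and branching factor $b=a^4$. A *left* player holds a pointer to a child at each internal node of even depth. A *right* player holds one at each internal node of odd depth. A player's *entry* at a leaf is $1$ if the path to that leaf follows the player's pointers at all of the player's nodes, and $0$ otherwise. Exactly one leaf, the *special* leaf, has both entries equal to $1$.

The next lemma is proved in Appendix A.

**Lemma 7.** Let $a$ be sufficiently large, and let the pointers be independent and uniform. For any procedure that reads entries adaptively, the probability that one of the first $a$ ones it reads is at the special leaf is at most $1/8$.

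*Proof of Theorem 6.* Put $m=n/3$ and $\ell=\lfloor D/10\rfloor$.

*The market.* There are $m$ *blockers* and $m$ pairs of agents, each pair having a left and a right member. A blocker has one nonzero bundle, of value $1$. A *project* is a triple $(j,e,u)\in[m]\times[\ell]\times[m/2]$, and we call $j$ its type. The nonzero bundles of a paired agent consist of a project and a leaf.

Any allocation in which some paired agent receives $\mathbf 0$ is feasible. Otherwise feasibility requires three conditions:

- All paired agents receive the same project.
- The two members of each pair receive the same leaf.
- The blocker indexed by the project's type receives $\mathbf 0$.

*The profiles.* A *cell* consists of a project and a pair. Each cell has an independent random tree game, whose entries are the pair's values for that project. To *close* a cell is to change the left entry at its special leaf to $0$.

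For each $(j,e)$, independently choose a uniform injection $\pi:[m/2]\to[m]$. For each $u$, close the cell of project $(j,e,u)$ and pair $\pi(u)$. Our profiles are the possible outcomes of this experiment, together with those obtained by reopening one closed cell. Every agent values some bundle at $1$.

*Equilibrium prices.* Let $w^0$ charge $1$ for each nonzero bundle and $0$ for $\mathbf 0$. The main economy has value $n-1$. So does each economy without a paired agent, and so does the economy without blocker $j$ if some project of type $j$ has no closed cell. Every feasible allocation gives some agent $\mathbf 0$, so by Lemma 1, $w^0$ clears all these economies.

Now suppose that every project of type $j$ has a closed cell. Modify $w^0$ in each of these cells, as follows. Charge the left agent $1$ for a leaf whose path departs from the special path at a node of odd depth, and $0$ for every other leaf. Charge the right agent one minus this amount.

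The resulting prices dominate the values, because a path that follows a player's pointers can leave the special path only at the other player's node. Without blocker $j$, revenue is at most $n-2$. Indeed, either a paired agent receives nothing, or another blocker receives nothing, or the pair in a closed cell pays only $1$. The value $n-2$ is attained by excluding one paired agent, so these are CE prices.

Let $\mathcal W$ consist of all the prices just constructed, with arbitrary constants added. It is a finite union of polyhedra, so it is admissible, and (a) holds. Blocker $j$ has VCG payoff $1$ in every sampled profile, and payoff $0$ once a cell of type $j$ is reopened.

*Pseudo-dimension.* A blocker has only two bundles, so consider a paired agent. Fix $z'\ge1$ leaves in one cell. Follow the special path to its last node that has one of these leaves in its subtree, and let $U$ be the set of fixed leaves in that subtree. The modified prices are constant on $U$, and $U$ determines them on the other fixed leaves. The possible sets $U$ form a laminar family, so there are fewer than $2z'$ of them. This leaves at most $4z'$ price patterns.

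Now fix $z$ bundles, of which $z_e$ have second project index $e$. For each $e$, a member of $\mathcal W$ modifies at most one cell of this agent, because $\pi$ is injective. Before constants are added, there are therefore at most

$$\prod_e(1+4z_e)\le(1+4z/\ell)^\ell$$

patterns. For fixed thresholds, varying the constant produces at most $z+1$ subsets from each pattern. At $z=10\ell$ the total is at most $(11\cdot41)^\ell<2^z$. The pseudo-dimension is thus less than $10\ell\le D$.

*Reduction to reading entries.* We simulate the auction by reading individual values, so that every $1$ read is counted as a bid. This is immediate for value queries. For a sweep, read the bundles with floor below $1$ in the order in which their bids would be recorded.

For a demand query, list the pairs $(k,y)$ with $y\in\{0,1\}$ by decreasing $y-\rho_i(k)$, breaking ties by the seller's order. Scan the list, reading $v_i(k)$ on reaching $(k,1)$. The first pair with $v_i(k)=y$ gives the answer, and continuing through ties gives the demand set. Every $1$ read in this scan belongs to a named bundle.

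*Counting bids.* Fix the auction's random choices and a project. Condition on the entire experiment except the identity of this project's closed cell. That cell is then uniform over a set $J$ of $m/2+1$ cells.

Run the auction on the profile in which this project has no closed cell. It must read the special left entry of every cell in $J$, because changing any one of them changes a VCG payoff. If the cell read $h$-th is closed instead, the run is unchanged until that entry is read. It therefore reads the special entries of at least $h-1$ open cells. Averaging over $J$, the auction reads the special entries of at least $m/4$ open cells of this project in expectation.

Apply Lemma 7 to an open cell, conditioning on all other cells and on which cells are closed. With probability at most $1/8$, its special entry is among the first $a$ ones read there. So in expectation at least $m/4-m/8=m/8$ cells of the project receive $a$ or more bids. Summing over the $m^2\ell/2$ projects gives at least $m^3\ell a/16$ expected bids.

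Finally, $B=1+(m^2\ell/2)\,b^{2a+1}$. For large $a$ we have $\log B=\Theta(a\log a)$, with absolute constants, so $a=\Theta(\log B/\log\log B)$. Averaging over the auction's random choices proves (b). ∎

The family in this proof is not a linear space. We do not claim that Theorem 5 is optimal for embeddings.

## 6 Applications

In this section there are $M$ distinct items, so $B=2^M$. The notation $\tilde O$ hides powers of $\log(nM)$.

Suppose that each agent's prices range over a union of $U$ vector spaces, each containing the constants and having dimension at most $h$. By Sauer's lemma, a shattered set of size $z\ge h$ satisfies $2^z\le U(ez/h)^h$. Hence

$$D=O(h+\log U).\tag{8}$$

### 6.1 Item Prices

Whenever item prices clear the main and marginal economies, Theorem 5 gives a descending auction with an expected $\tilde O(n^3M^2)$ bids for real values. This includes monotone gross substitutes valuations (Kelso and Crawford, 1982). The same bound holds if the clearing item prices are personalized, because pseudo-dimension is measured one agent at a time.

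### 6.2 Sparse Polynomial Prices

The adaptive auction of Lahaie and Lubin (2025b) uses prices that are polynomials in the item indicators. Suppose that each economy has CE prices with at most $h$ monomials per agent, where $h$ is known. The monomials may have any degree, may differ across agents and economies, and are unknown to the seller.

An embedding that contains all these prices needs a coordinate for every monomial. By (8), however, the family has $D=O(hM)$. It is a finite union of vector spaces, so an expected $\tilde O(n^3hM^2)$ bids suffice to reach UCE prices.

### 6.3 An Exponential Separation from Embeddings

Consider two agents and an unknown nonempty set $A$ of items. The first agent values a bundle at $1$ if it contains $A$. The second values a bundle at $1$ if it meets $A$. All other values are $0$.

Every partition of the items has value $1$ and is efficient. CE prices support every efficient allocation, so they make the first agent indifferent among all bundles. Its prices therefore equal $\mathbf 1[A\subseteq k]$ up to a constant. As $A$ varies, these functions and the constant function form a basis of a space of dimension $2^M$. Any embedding that clears the whole domain thus has $d\ge2^M-1$.

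On the other hand, the valuations themselves are CE prices in every economy. They lie in a union of fewer than $2^M$ spaces of dimension two per agent, so $D=O(M)$. We may also add to each valuation an arbitrary monotone gross substitutes valuation on $M$ further items. Adding item prices for those items clears the enlarged market, and (8) still gives $D=O(M)$. Our auction then reaches UCE prices with an expected $\tilde O(M^2)$ bids, although every embedding for this domain has exponential dimension.

## 7 Conclusion

For an admissible family that clears the main and marginal economies, pseudo-dimension controls the number of bids needed to reach exact UCE prices. One descending path suffices, and neither linearity nor finite precision is required. In the worst case over such families, the bid count is optimal up to factors polylogarithmic in $n\log B$.

It remains open whether a deterministic auction can match this bound, and how far the dependence on $n$ can be reduced for embeddings. It would also be useful to identify domains in which agents can respond to the sampled floors efficiently.

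## A Omitted Proofs

*Proof of Lemma 7.* We use round elimination (Miltersen et al., 1998; Sen and Venkatesh, 2008). We may assume that the procedure is deterministic and reads no entry twice.

Given the history, consider the sequence of entries the procedure would read if all further answers were $0$. The right player announces the first of its entries in this sequence that equals $1$, or reports that there is none. The left player then does the same. The earlier of the two entries is the next $1$ read.

This gives a protocol with $2a$ alternating messages of

$$\kappa=\lceil\log_2(b^{2a+1}+1)\rceil$$

bits each. The first speaker does not own the root. The transcript determines a list of at most $a$ leaves, and the protocol succeeds if the list contains the special leaf.

We show that one message and one level of the tree can be removed at a loss of at most $\sqrt{\kappa/b}$ in success probability. The first speaker's input consists of independent parts $Y_1,\dots,Y_b$, one for each subtree of the root. Its message $F$ satisfies $\sum_cI(Y_c;F)\le\kappa$. The root pointer $C$ is uniform and independent of this input. By Pinsker's inequality, the law of $(C,F,Y_C)$ is within total variation distance $\sqrt{\kappa/b}$ of the law in which $Y_C$ is replaced by an independent uniform input.

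Given a game of depth one less, the players publicly sample $(C,F)$ and place their inputs in subtree $C$. The first speaker privately samples its remaining pointers conditional on $F$ and its input, choosing arbitrarily if these are inconsistent. The other player samples its remaining pointers uniformly. They then run the protocol from its second message and keep the listed leaves in subtree $C$.

Under the true joint law of $(C,F,Y_C)$ this simulation would be exact, so it loses at most $\sqrt{\kappa/b}$. Fixing the randomness makes the new protocol deterministic. Its first speaker again does not own the root.

After $2a$ such steps, the tree has depth one and no messages remain. A fixed list then succeeds with probability at most $a/b$. The original success probability is therefore at most

$$a/b+2a\sqrt{\kappa/b}.$$

Since $b=a^4$ and $\kappa=O(a\log a)$, this is at most $1/8$ for large $a$. ∎
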